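\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\ee}{\mathrm e}
\newcommand{\hl}{\underline h}

\title{\LARGE\bf Dimension-Free Guarantees for Budgeted Opinion Control on Unknown Undirected Networks with Known Centralities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner with $T$ rounds and a fixed budget wants to move the opinions in a Friedkin--Johnsen network to a common target. We ask how much it loses by knowing neither the links nor the agents' susceptibilities, when $T$ is too short to identify the network. The planner observes opinions exactly and knows the agents' centralities. One intervention closes at most a fraction $\rho<1$ of an agent's distance to the target. Let $\OPT$ be the smallest centrality-weighted root-mean-square error that a fully informed planner can guarantee over all initial opinions, and let $0<\zeta<1/4$. On an undirected network in which no agent starts at the target, one probe followed by a sorting rule achieves error at most $\OPT^{(1-1/\ee)(1-\rho)(1-4\zeta)}$ with the same rounds and budget. This holds once $T$ exceeds a threshold that, for fixed per-agent parameters, is independent of the number $n$ of agents. If all opinions start on one side of the target and the coupling is bounded, a second algorithm matches any feasible accuracy within a factor $1+\zeta$. It uses $(1+\zeta)T$ plus polylogarithmically many rounds and $(1+\zeta)\rho^{-1}\log\frac1{1-\rho}$ times the budget. On directed networks, no planner can guarantee a fixed power of $\OPT$ at horizons of order $n/\log n$, even with randomization and a constant factor more time and budget.
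\end{abstract}

\section{INTRODUCTION}
We consider a planner who pays, round after round, to pull the members of a social network toward a target opinion. Between interventions the members influence each other. The planner has a deadline and a budget, so it must decide whom to approach and when. A public health campaign is a typical example. It may run for a few hundred rounds in a population of millions, with no map of who listens to whom.

Paul, Cruz Juarez, Deshmukh and Savla \cite{paul} pose this problem for dynamics of Friedkin--Johnsen type \cite{fj}, with a known network and unknown susceptibilities. They study convergence of a scheme that alternates estimation and control. Its distance from the optimum and its cost of learning are assessed by simulation, and unknown networks are left for future work. Estimating the network is slow, because it has order $n^2$ parameters and a round reveals only $n$ numbers. We therefore ask whether a planner can compete with the best fully informed schedule \emph{long before the network could be identified}.

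For a known network, Mor\u{a}rescu et al.\ \cite{morarescu} study budgeted campaigns with saturated inputs. They obtain sorting rules for a single campaign and for campaigns far enough apart that opinions reach consensus in between. Eshghi et al.\ \cite{eshghi} study budget allocation over time and advertising channels. Gentil and Bhaya \cite{gentil} sort model-predicted residuals to get an input that is optimal for one step, with a contraction certificate that weakens as $n$ grows. Gr\"unter et al.\ \cite{grunter} prove a greedy policy optimal in a different model of personal recommendations.

For unknown linear systems with quadratic cost, optimal inputs can be computed from a collection of experiments \cite{baggio}. The closest idea to ours is that of Taghavian et al.\ \cite{taghavian}, who use the symmetry of a system to evaluate its adjoint through repeated experiments with resets. Our system is bilinear and cannot be reset, and every experiment is charged to the budget and the horizon. In numerical linear algebra, lack of access to the adjoint is a known obstacle \cite{boulle,derezinski}. We know of no earlier guarantee against the optimal finite-horizon budgeted schedule that holds uniformly in the size of an unknown network.

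\textbf{Contributions.} Throughout, opinions are observed exactly, centralities are known, and interventions are capped at a fraction $\rho<1$.
(1) On undirected networks, we rank agents by centrality times susceptibility times \emph{squared} distance to the target. This rule never uses the links, yet it attains nearly a fraction $(1-1/\ee)(1-\rho)$ of the optimal log-error (Theorem~\ref{thm:rule}). If no agent starts at the target, a single probe supplies all the susceptibilities. The required horizon then depends on $n$ only through per-agent quantities (Theorem~\ref{thm:main}).
(2) If all opinions start on one side of the target, a slower algorithm removes the factor $1-1/\ee$. For bounded coupling, it needs a slightly longer horizon, polylogarithmically many extra rounds, and a budget factor close to $1+\rho/2$ for small $\rho$ (Theorem~\ref{thm:near}).
(3) Both conclusions fail on directed networks, at horizons as long as a constant times $n/\log n$, even when the susceptibilities are known (Theorem~\ref{thm:dir}).

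Section~II gives the model. Section~III analyzes the sorting rule, Section~IV treats estimation, and Section~V assembles the online algorithms. Section~VI proves the lower bound, and Section~VII lists limitations.

\section{PRELIMINARIES}
\noindent{\bf Opinion Dynamics.}
We use the model of \cite{paul}. Let $L$ be an $n\times n$ graph Laplacian, with nonpositive off-diagonal entries and zero row sums. Let $\Lambda=\mathrm{diag}(\lambda_i)$ with $0<\lambda_i<1$, and put
\[
\cL=(I-\Lambda)^{-1}\Lambda L,\qquad V=(I+\cL)^{-1}.
\]
Thus $V=(\Lambda L+I-\Lambda)^{-1}(I-\Lambda)$. For a target $\mathbf d=d\one$, susceptibilities $H=\mathrm{diag}(h_i)$ and inputs $U(t)=\mathrm{diag}(u(t))$,
\[
x(t)=V\big[(I-HU(t))x(t-1)+HU(t)\mathbf d\big].
\]
Fix a coupling bound $r\ge\max\{1,\max_i\cL_{ii}\}$. The matrix $W=I-\cL/r$ is row-stochastic, and hence so is $V=\frac1{1+r}\sum_{j\ge0}(\frac r{1+r})^jW^j$.

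We call $p(t)=Hu(t)$ the \emph{pull}. The error $e(t)=\mathbf d-x(t)$ obeys
\begin{equation}\label{eq:dyn}
z_i(t)=(1-p_i(t))\,e_i(t-1),\qquad e(t)=Vz(t).
\end{equation}
By linearity we scale the error so that $\|e(0)\|_\infty=1$, and we write $\delta=\min_i|e_i(0)|$.

\noindent{\bf Centralities.}
A \emph{centrality vector} is a positive probability vector $\pi$ with $\pi^\top\cL=0$. We use the inner product $\langle f,g\rangle_\pi=\sum_i\pi_if_ig_i$, its norm $\|\cdot\|_\pi$, and $\pi_{\min}=\min_i\pi_i$. The network is \emph{undirected} if $\pi_i\cL_{ij}=\pi_j\cL_{ji}$ for all $i,j$. Then $V$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, with spectrum in $(0,1]$.

Every symmetric $L$ is undirected in this sense, with $\pi_i\propto(1-\lambda_i)/\lambda_i$. If the $\lambda_i$ are also equal, then $\pi$ is uniform and knowing it is no assumption.

\noindent{\bf Cost and Benchmark.}
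Inputs are nonnegative and must satisfy the cap $p_i(t)\le\rho$, where $0<\rho<1$. A saturation of this kind is also imposed in \cite{morarescu}. We choose the unit of cost so that $\hl\le h_i\le1$ for some $\hl>0$. The cost of a schedule is $\sum_{t,i}u_i(t)$. Put
\[
\kappa=\frac1\rho\log\frac1{1-\rho}=1+\frac\rho2+\frac{\rho^2}3+\cdots.
\]
The series shows that
\begin{equation}\label{eq:kappa}
-\log(1-p)\le\kappa p\ \text{ on }[0,\rho],\qquad(1-\rho)\kappa\le1-\tfrac\rho2 .
\end{equation}

Let $\OPT(T,C)$ be the minimum of $\|e(T)\|_\pi$, starting from $e(0)=\one$, over all time-varying schedules of cost at most $C>0$. Under a fixed schedule, the trajectory from $\one$ dominates $|e(t)|$ entrywise for every other initial error. So $\OPT$ is the best guarantee over all initial opinions that is available when $V$ and $H$ are known. It is the exact optimum when the initial opinions agree. When $e(0)\in[\delta,1]^n$, the exact optimum lies in $[\delta\,\OPT,\OPT]$.

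\noindent{\bf Problem Statement.}
An \emph{online planner} knows $\pi,r,\hl,\rho,T,C$ and observes a single trajectory $x(0),x(1),\dots$ exactly. It does not know $V$ or $H$. We compare its final error with $\OPT(T,C)$.

\section{ANALYSIS OF SYSTEM DYNAMICS}
We first bound what any schedule can achieve. We then show that whenever the sorting rule makes slow progress, the current opinions certify through this bound that every other schedule is slow too.

\subsection{A Lower Bound for All Schedules}
The next lemma is a finite-horizon form of the variational argument of Donsker and Varadhan \cite{dv}.

\begin{lemma}\label{lem:lower}
Let $\mu$ be a probability vector with $\mu\le Q\pi$. Suppose that $\sum_i\mu_i(\cL b)_i/b_i\le R$ for every positive vector $b$. Then every schedule started from $e(0)=\one$ satisfies
\[
\log\frac1{\|e(T)\|_\pi}\le\frac{\log Q}2+T\log(1+R)+\kappa\sum_{t=1}^T\mu^\top p(t).
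\]
If the network is undirected and $\|\phi\|_\pi=1$, the hypotheses hold with $\mu_i=\pi_i\phi_i^2$, $Q=\|\phi\|_\infty^2$ and $R=\langle\phi,\cL\phi\rangle_\pi$.
\end{lemma}
\begin{proof}
All $z(t)$ and $e(t)$ are positive, and $z(t)=(I+\cL)e(t)$. By Jensen's inequality,
\[
\sum_i\mu_i\log\frac{z_i(t)}{e_i(t)}\le\log\sum_i\mu_i\frac{z_i(t)}{e_i(t)}\le\log(1+R).
\]
By \eqref{eq:kappa}, $\sum_i\mu_i\log(e_i(t-1)/z_i(t))\le\kappa\mu^\top p(t)$. Add these inequalities and sum over $t$. The bound follows because
\[
Q\|e(T)\|_\pi^2\ge\sum_i\mu_ie_i(T)^2\ge\exp\Big(2\sum_i\mu_i\log e_i(T)\Big).
\]
In the undirected case, $c_{ij}=-\pi_i\cL_{ij}$ is symmetric and nonnegative for $i\ne j$. Hence
\begin{align*}
\sum_i\pi_i\phi_i^2\frac{(\cL b)_i}{b_i}
&=\sum_{i<j}c_{ij}\Big(\phi_i^2+\phi_j^2-\phi_i^2\frac{b_j}{b_i}-\phi_j^2\frac{b_i}{b_j}\Big)\\
&\le\sum_{i<j}c_{ij}(\phi_i-\phi_j)^2=\langle\phi,\cL\phi\rangle_\pi.\qedhere
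\end{align*}
\end{proof}

\subsection{The Sorting Rule}
Given estimates $\hat h_i$ and a tolerance $\zeta$, the \emph{sorting rule} takes $u(t+1)$ to be a maximizer of
\begin{equation}\label{eq:rule}
\begin{gathered}
\textstyle\sum_i\pi_i\hat h_i\,e_i(t)^2\,u_i\quad\text{subject to}\\
\textstyle 0\le u_i\le\rho/\hat h_i,\qquad\sum_iu_i\le(1-\zeta)C/T .
\end{gathered}
\end{equation}
It sorts the agents by $\pi_i\hat h_ie_i(t)^2$ and treats them at the cap, from the top, until the money for the round runs out.

\begin{theorem}[Guarantee for the sorting rule]\label{thm:rule}
Let the network be undirected, let $0\le\zeta<1/2$, and suppose $h_i\le\hat h_i\le(1+\zeta)h_i$ for all $i$. Let $1\le k<T$. Apply any inputs that obey the cap in rounds $1,\dots,k$, and the sorting rule afterwards. With $\beta=(1-\rho)(1-2\zeta)$ and $\OPT=\OPT(T,C)$,
\begin{align}
\|e(T)\|_\pi&\le\OPT^{\,1-(1+\beta/T)^{-(T-k)}},\label{eq:g1}\\
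\|e(T)\|_\pi&\le\big(\OPT/\sqrt{\pi_{\min}}\big)^{\beta(T-k)/T}.\label{eq:g2}
\end{align}
\end{theorem}
\begin{proof}
The rule obeys the cap because $h_i\le\hat h_i$. Each step of \eqref{eq:dyn} is invertible, so the error never vanishes. Put
\[
f_t=-\log\|e(t)\|_\pi,\quad g_t=-\log\|z(t)\|_\pi,
\]
and $f^*=-\log\OPT$. Then $0\le g_t\le f_t\le g_{t+1}$. Fix $k\le t<T$, and let
\[
\phi=e(t)/\|e(t)\|_\pi,\quad\mu_i=\pi_i\phi_i^2,\quad R=\langle\phi,\cL\phi\rangle_\pi .
\]

\emph{Progress from mixing.} We have $\langle e(t),z(t)\rangle_\pi=(1+R)\|e(t)\|_\pi^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mix}
f_t-g_t\ge\log(1+R).
\end{equation}

\emph{Progress from control.} Let $\bar p$ be the time average of the pulls of an optimal schedule. The vector with entries $(1-\zeta)\bar p_i/\hat h_i$ is feasible in \eqref{eq:rule}. So the pull $p=p(t+1)$ of the rule satisfies
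\[
\mu^\top p\ge\frac{1-\zeta}{1+\zeta}\,\mu^\top\bar p\ge(1-2\zeta)\mu^\top\bar p .
\]
Moreover,
\[
\frac{\|z(t+1)\|_\pi^2}{\|e(t)\|_\pi^2}=\sum_i\mu_i(1-p_i)^2\le1-(2-\rho)\mu^\top p .
\]
Together with \eqref{eq:kappa}, this gives
\begin{equation}\label{eq:ctl}
g_{t+1}-f_t\ge(1-\rho/2)\mu^\top p\ge\beta\kappa\,\mu^\top\bar p .
\end{equation}

\emph{Comparison.} Apply Lemma~\ref{lem:lower} to the optimal schedule, with this $\phi$ as the test vector. By \eqref{eq:mix}, \eqref{eq:ctl} and $\beta\le1$,
\begin{equation}\label{eq:key}
f^*\le\log\|\phi\|_\infty+\frac T\beta\,(g_{t+1}-g_t).
\end{equation}
Since $\|e(t)\|_\infty\le1$, we have $\log\|\phi\|_\infty\le f_t\le g_{t+1}$. Hence
\[
f^*-g_{t+1}\le(f^*-g_t)/(1+\beta/T).
\]
Iterating from $g_k\ge0$ and using $f_T\ge g_T$ proves \eqref{eq:g1}. For \eqref{eq:g2}, use $\|\phi\|_\infty\le\pi_{\min}^{-1/2}$ in \eqref{eq:key} and sum over $t$.
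\end{proof}

\begin{remark}
Using the evolving state as a test vector is the idea behind spectral-profile bounds for Markov chains \cite{gmt}. The last recursion is familiar from greedy submodular maximization \cite{nwf}. Here it acts on the \emph{logarithm} of the error. A factor $1-1/\ee$ on the reduction of the error could never certify an error below $1/\ee$, whereas \eqref{eq:g1} is informative at every accuracy.
\end{remark}

\begin{remark}
The control law of \cite{paul} gives all agents the same pull. From $e(0)=\one$ it therefore leaves an error of at least $\exp(-\kappa C/\sum_ih_i^{-1})$. Take two linked agents with $h=(1,\hl)$ and $C=\rho T$. As $\hl\to0$ this error tends to $1$, while treating only the first agent keeps $\OPT$ away from $1$. So equal pulls guarantee no fixed power of $\OPT$.
\end{remark}

\section{PARAMETER ESTIMATION}
The planner sees the effect of an input only after the unknown matrix $V$ has mixed it. We show that the mixing can be undone by watching a few uncontrolled rounds. This section applies to directed networks as well.

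\begin{lemma}\label{lem:diff}
For all $k\ge1$, $\|(I-V)^k\|_\infty\le5r\exp(-k/(4r))$.
\end{lemma}
\begin{proof}
We have $I-V=\psi(W)$, where $\psi(s)=1-1/(1+r-rs)$. The pole of $\psi$ lies outside the circle $|s|=s_0:=1+1/(4r)$. As a real M\"obius map, $\psi$ sends this circle to the circle whose diameter joins $\psi(s_0)=-1/3$ and $\psi(-s_0)=1-1/(2r+5/4)$. So $|\psi(s)|\le\exp(-1/(4r))$ for $|s|=s_0$.

By Cauchy's estimate, the $j$th Taylor coefficient of $\psi^k$ has modulus at most $\exp(-k/(4r))s_0^{-j}$. Finally, $\|W^j\|_\infty=1$ and $\sum_js_0^{-j}=4r+1\le5r$.
\end{proof}

\begin{lemma}[All susceptibilities from one probe]\label{lem:H}
Let $\delta>0$, $0<\eta\le\rho$, $0<\zeta\le1$, and
\begin{equation}\label{eq:k}
k=\Big\lceil4r\log\frac{10r}{\zeta\eta\delta\hl}\Big\rceil .
\end{equation}
Apply $u(1)=\eta\one$, and no input in rounds $2,\dots,k$. Then
\begin{equation}\label{eq:hhat}
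\hat h_i=\frac{\zeta\hl}2+\frac1{\eta\,e_i(0)}\sum_{j=0}^k(-1)^j\binom kj e_i(j)
\end{equation}
satisfies $h_i\le\hat h_i\le(1+\zeta)h_i$ for every $i$.
\end{lemma}
\begin{proof}
Let $z=(I-\eta H)e(0)$. Then $e(j)=V^jz$ for $1\le j\le k$. So the sum in \eqref{eq:hhat} is the $i$th entry of $\eta He(0)+(I-V)^kz$. By Lemma~\ref{lem:diff}, the entries of the second vector have modulus at most $\zeta\eta\delta\hl/2$. Hence $h_i\le\hat h_i\le h_i+\zeta\hl$.
\end{proof}

The same device lets the planner multiply any vector by $V$ while hardly moving the opinions.

\begin{lemma}[Products with $V$]\label{lem:prod}
Let $0<\tau\le1$ and $h_i\le\hat h_i\le(1+\tau)h_i$. Suppose the current error $f$ lies in $[\delta/2,1]^n$. Let $0<\eta\le\rho\delta/4$ and $\|v\|_\infty\le1$. In $k=\lceil4r\log(5r/(\eta\tau))\rceil$ rounds, the planner can find $Vv$ within $3\tau$ in every entry. This costs at most $4n\eta/(\hl\delta)$ and lowers the smallest entry of the error by at most $2\eta$.
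\end{lemma}
\begin{proof}
Wait $k-1$ rounds and observe $f,Vf,\dots,V^{k-1}f$. These determine $\hat f=V^kf-(V-I)^kf$, which is within $\eta\tau$ of $V^kf$ by Lemma~\ref{lem:diff}. Then apply
\[
u_i=\frac{\eta(1+v_i)}{\hat h_i\,(V^{k-1}f)_i}.
\]
The pull is at most $4\eta/\delta\le\rho$, and the cost is as stated. With $\hat H=\mathrm{diag}(\hat h_i)$, the next error is
\[
f^+=V^kf-\eta VH\hat H^{-1}(\one+v).
\]
Its smallest entry is at least $\min_if_i-2\eta$. The vector $(\hat f-f^+)/\eta-\one$ is within $\tau+2\tau$ of $Vv$.
\end{proof}

\section{ONLINE CONTROL ALGORITHMS}
\subsection{A Guarantee Independent of the Population Size}

\begin{algorithm}[h]
\caption{Probe, then sort}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\eta=\min\{\rho,\zeta C/n\}$, and set $k$ by \eqref{eq:k}.
\State Apply $u(1)=\eta\one$, and no input in rounds $2,\dots,k$.
\State Compute $\hat h$ by \eqref{eq:hhat}.
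\State Apply the sorting rule \eqref{eq:rule} in rounds $k+1,\dots,T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Unknown links and susceptibilities]\label{thm:main}
Let the network be undirected, $\delta>0$, $0<\zeta<1/4$, and $T\ge k/\zeta$. Algorithm~\ref{alg:main} obeys the cap, spends at most $C$, and achieves
\[
\|e(T)\|_\pi\le\min\Big\{\OPT^{1-1/\ee},\ \frac{\OPT}{\sqrt{\pi_{\min}}}\Big\}^{(1-\rho)(1-4\zeta)},
\]
where $\OPT=\OPT(T,C)$.
\end{theorem}
\begin{proof}
The probe costs at most $\zeta C$, and the rule at most $(1-\zeta)C$. By Lemma~\ref{lem:H}, Theorem~\ref{thm:rule} applies. Put $\alpha=(1-\rho)(1-4\zeta)$. Then
\[
(T-k)\log\Big(1+\frac\beta T\Big)\ge\beta\,\frac{T-k}{T+1}\ge\beta\,\frac{1-\zeta}{1+\zeta}\ge\alpha .
\]
So the exponent in \eqref{eq:g1} is at least $1-\ee^{-\alpha}\ge(1-1/\ee)\alpha$, and the exponent in \eqref{eq:g2} is at least $\alpha$. If $\OPT>\sqrt{\pi_{\min}}$, the second bound holds because $\|e(T)\|_\pi\le1$.
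\end{proof}

The threshold $k/\zeta$ depends only on $\zeta,\rho,r,\hl,\delta$ and the budget per agent $C/n$. It involves no spectral gap, sparsity or rank condition. The second term of the minimum shows that the factor $1-1/\ee$ disappears when $\log(1/\OPT)$ is large compared with $\log(1/\pi_{\min})$.

\subsection{Near-Optimal Accuracy}
We now take up the feasibility question of \cite{paul}, in which an accuracy $\epsilon$ is prescribed. The planner rehearses the campaign with very small inputs, optimizes it, and then carries it out. Define
\[
Z=\frac{rT\,(C+1/C)}{\pi_{\min}\,\hl\,\delta\,\epsilon\,\zeta\,\rho(1-\rho)},\qquad\ell=\log Z .
\]
Note that $n\le1/\pi_{\min}\le Z$. In this subsection all implied constants are absolute. A quantity is \emph{negligible} if it is at most $Z^{-c_0}$, where we are free to choose the constant $c_0$ as large as needed.

\begin{theorem}[Polylogarithmic overhead]\label{thm:near}
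Let the network be undirected, let $e(0)$ or $-e(0)$ lie in $[\delta,1]^n$ with $\delta>0$, and let $\epsilon,\zeta\in(0,1)$ be given. If $\OPT(T,C)\le\epsilon$, then a deterministic online planner reaches $\|e\|_\pi\le(1+\zeta)\epsilon$ at cost at most $(1+\zeta)\kappa C$, within
\[
(1+\zeta)T+O\big(r^2\zeta^{-13}\ell^{11}\big)\quad\text{rounds.}
\]
\end{theorem}

The proof needs an optimization method whose number of steps depends on $n$ and $T$ only through $\ell$. We use multiplicative steps, as in solvers for positive linear programs \cite{ln,ak}.

\begin{lemma}\label{lem:solve}
Let $J=1/\zeta\ge20$ be an integer. Let $F(y)=\mathbb E\exp(-N^\top y)$ on a box $0\le y_a\le\bar w$, where $N\ge0$ is a random vector, and let $c$ be a positive vector. Suppose that the dimension and all of $N_a,\bar w^{\pm1},c_a^{\pm1}$ are at most $Z^{O(1)}$. Suppose also that some $y^*$ in the box has $F(y^*)\le\epsilon^2$ and $c^\top y^*\le1$. Then $O(\zeta^{-5}\ell^4)$ evaluations of $F$ and $\nabla F$, each with negligible error, yield a point $y$ in the box with
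\[
F(y)\le(1+22\zeta)\epsilon^2,\qquad c^\top y\le1+20\zeta .
\]
\end{lemma}
\begin{proof}
Fix $j\in\{1,\dots,J\}$ and put
\begin{gather*}
q=(1-(j-1)\zeta)c,\qquad g(y)=-j\zeta\epsilon^{-2}\nabla F(y),\\
\Phi(y)=j\zeta\epsilon^{-2}F(y)+q^\top y .
\end{gather*}
The function $\Phi$ is convex, $\nabla\Phi=q-g$, and $\Phi(y^*)\le1+\zeta$. Each $g_a(y)=j\zeta\epsilon^{-2}\mathbb E[N_a\ee^{-N^\top y}]$ is nonnegative and nonincreasing in $y$. We first find a point with $\Phi\le1+20\zeta$.

\emph{Smoothness.} Choose $1\le K=O(\ell)$ so that $\epsilon^{-2}N_a\ee^{-K/2}\le\zeta q_a$ always holds. Let $\theta=\zeta/(4K)$ and suppose $\ee^{-\theta}y\le y'\le\ee^\theta y$. If $N^\top y\le K$, then $|N^\top(y'-y)|\le\zeta/2$. Otherwise both $N^\top y$ and $N^\top y'$ exceed $K/2$. Therefore
\begin{equation}\label{eq:smooth}
|g_a(y')-g_a(y)|\le\zeta\,(g_a(y)+q_a).
\end{equation}

\emph{Procedure.} Let $y_0=\min\{\bar w,\zeta/\sum_ac_a\}$ and start at $y=y_0\one$. We use estimates with $|\hat g_a-g_a|\le\zeta q_a$. A cycle has two phases.

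In the \emph{raising} phase, all coordinates start active. Evaluate $\hat g$, and deactivate for the rest of the phase every $a$ with $y_a=\bar w$ or $\hat g_a\le(1+4\zeta)q_a$. Replace each active $y_a$ by $\min\{\ee^\theta y_a,\bar w\}$. Repeat until no coordinate is active.

In the \emph{lowering} phase, evaluate $\hat g$ once. Multiply $y_a$ by $\ee^{-\theta}$ for every $a$ in
\[
\mathcal D=\{a:\ \hat g_a<(1-4\zeta)q_a,\ y_a\ge2y_0\}.
\]
Coordinates stay in $[y_0,\bar w]$, so a cycle uses $O(\ell/\theta)$ evaluations.

\emph{Descent.} A raised coordinate has $g_a\ge(1+3\zeta)q_a$ before the step. By \eqref{eq:smooth}, it has $g_a\ge q_a$ throughout the step. So raising never increases $\Phi$. Since $g$ is nonincreasing, at the end of this phase every $a$ has $y_a=\bar w$ or $g_a(y)\le(1+5\zeta)q_a$.

At that point let $\Sigma=\sum_{a\in\mathcal D}q_ay_a$. A lowered coordinate has $g_a\le(1-3\zeta)q_a$ before the step, and hence $g_a\le(1-\zeta)q_a$ throughout it. So lowering decreases $\Phi$ by at least $\zeta\theta\Sigma/2$.

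To bound $\Sigma$ from below, use convexity:
\[
\Phi(y)-\Phi(y^*)\le\sum_a(q_a-g_a(y))(y_a-y_a^*).
\]
A term with $y_a<y_a^*$ has $y_a<\bar w$, so it is at most $5\zeta q_ay_a^*$. Any other term is at most $q_ay_a$ if $a\in\mathcal D$, at most $2y_0q_a$ if $y_a<2y_0$, and at most $5\zeta q_ay_a$ otherwise. Hence
\[
\Sigma\ge(1-5\zeta)\Phi(y)-1-8\zeta .
\]
If $\Phi(y)\ge1+20\zeta$, this gives $\Sigma\ge\zeta\Phi(y)$, and the cycle multiplies $\Phi$ by at most $1-\zeta^2\theta/2$. Initially $\Phi\le\epsilon^{-2}+1$. So after $O(\ell/(\zeta^2\theta))$ cycles we have a point $y^{(j)}$ with $\Phi\le1+20\zeta$. Over all $j$, the number of evaluations is $O(\ell^2\zeta^{-3}\theta^{-2})=O(\zeta^{-5}\ell^4)$.

\emph{Mixing.} For every $s\in[0,1]$, some $j$ has $(j-1)\zeta\le s\le j\zeta$. For this $j$,
\[
s\,\epsilon^{-2}F(y^{(j)})+(1-s)\,c^\top y^{(j)}\le1+20\zeta .
\]
By the minimax theorem, there is a probability vector $\omega$ for which both $\sum_j\omega_j\epsilon^{-2}F(y^{(j)})$ and $\sum_j\omega_jc^\top y^{(j)}$ are at most $1+20\zeta$. Given values of $F$ accurate to $\zeta\epsilon^2$, a linear program finds an $\omega$ for which the first sum is at most $1+22\zeta$ and the second at most $1+20\zeta$. By convexity, $y=\sum_j\omega_jy^{(j)}$ works.
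\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
By symmetry let $e(0)>0$. It suffices to treat integer $J=1/\zeta\ge20$ and to obtain factors $1+O(\zeta)$ in place of $1+\zeta$. Let $\eta$ and $\tau$ be negligible powers of $Z$. Lemma~\ref{lem:H}, with tolerance $\tau$, gives $h_i\le\hat h_i\le(1+\tau)h_i$ in $O(r\ell)$ rounds.

\emph{Step 1: a convex objective.} Describe a schedule by $w_i(t)=-\log(1-p_i(t))\in[0,\bar w]$, where $\bar w=\kappa\rho$. Let $F(w)$ be its squared final error in $\|\cdot\|_\pi$, starting from $\one$. Expanding the matrix product in \eqref{eq:dyn} shows that the final error of agent $i$ is
\begin{equation}\label{eq:walk}
\mathbb E\prod_t\big(1-p_{X_t}(t)\big)=\mathbb E\exp\Big(-\sum_tw_{X_t}(t)\Big).
\end{equation}
Here $X$ is a walk with transition matrix $V$, started at $i$ and run backward in time. So $F(w)=\mathbb E\exp(-N^\top w)$, where $N$ counts the visits of two walks that start at a common point drawn from $\pi$ and then move independently. In particular $F$ is convex and nonincreasing, as in search theory \cite{brown}. By \eqref{eq:kappa}, an optimal schedule gives $w^*$ with
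\[
F(w^*)\le\epsilon^2,\qquad\textstyle\sum_{t,i}w_i^*(t)/\hat h_i\le\kappa C .
\]

\emph{Step 2: few blocks suffice.} Let $B=\lceil\zeta^2T\rceil$ and $m=\lceil T/B\rceil+J\le2\zeta^{-2}$. Divide a horizon of $T'=mB\le(1+2\zeta)T+2J$ rounds into $m$ blocks of length $B$. Extend $w^*$ by zero to all integer times.

Delaying $w^*$ by $s\in\{0,\dots,JB-1\}$ rounds keeps $F\le\epsilon^2$ on this horizon, because $V\one=\one$ and $V$ does not increase $\|\cdot\|_\pi$. By convexity, the average of these $JB$ delayed schedules also has $F\le\epsilon^2$. On block $j$, this average is at most
\[
y^*_{j,i}=\min\Big\{\bar w,\ \frac1{JB}\sum_{t\text{ in blocks }j-J,\dots,j}w_i^*(t)\Big\}.
\]
So the block-constant schedule $y^*$ has $F(y^*)\le\epsilon^2$. Each $w_i^*(t)$ appears in at most $J+1$ of these sums. Hence $c^\top y^*\le1$ for $c_{j,i}=B/((1+\zeta)\kappa C\hat h_i)$. Lemma~\ref{lem:solve} therefore applies to block-constant schedules, with $N_a\le2B$.

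\emph{Step 3: gradients from products with $V$.} Put $D_t=\mathrm{diag}(\ee^{-w_i(t)})$ and define
\begin{align*}
f(0)&=\one,& f(t)&=VD_tf(t-1),\\
\tilde f(T')&=Vf(T'),&\tilde f(t-1)&=VD_t\tilde f(t).
\end{align*}
Then $F=\|f(T')\|_\pi^2$. Because $V$ is self-adjoint,
\[
\partial F/\partial w_i(t)=-2\pi_i\,\tilde f_i(t)\,(D_tf(t-1))_i .
\]
Summing over a block gives the derivative in $y_{j,i}$. So for each block and each of the two recursions, we need the vectors $A^sv$ for $s\le B$. Here $v$ is the vector entering the block, and $A=VD$ with $D$ the common value of $D_t$ on the block.

The matrix $A$ is self-adjoint for the inner product $\langle\cdot,D\,\cdot\rangle_\pi$, with spectrum in $[0,1]$. The associated norm is within a factor $Z$ of $\|\cdot\|_\infty$. Let $\mathsf T_l$ be the Chebyshev polynomials, and let $Y_s$ be a sum of $s$ independent uniform signs. Then $x^s=\mathbb E\,\mathsf T_{|Y_s|}(x)$. Dropping the terms with $|Y_s|>l_0$ changes the value by at most $2\exp(-l_0^2/(2s))$ on $[-1,1]$ \cite[Ch.~3]{sv}. So for some $l_0=O(\sqrt{B\ell})$, the vectors $\mathsf T_l(A)v$ with $l\le l_0$ give every $A^sv$ with negligible error.

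These vectors take $l_0$ products with $V$, by the recurrence $\mathsf T_{l+1}=2x\mathsf T_l-\mathsf T_{l-1}$. We obtain each product from Lemma~\ref{lem:prod}, after rescaling its argument. An error made in the recurrence is multiplied, $l$ steps later, by a Chebyshev polynomial of the second kind in $A$. That polynomial is bounded by $l+1$ on $[-1,1]$. So inexact products contribute at most $Z^{O(1)}\tau$ within a block. Errors from different blocks only add, since $\|A\|_\infty\le1$. Thus $O(m\sqrt{B\ell})$ products give $F$ and $\nabla F$ with negligible error.

\emph{Step 4: time and cost of the rehearsal.} Lemma~\ref{lem:solve} needs $O(\zeta^{-7}\ell^{9/2}\sqrt B)\le Z^{O(1)}$ products in all. Since $\eta$ is negligible, all probes together cost at most $\zeta C$ and keep the true error in $[\delta/2,1]^n$, as Lemma~\ref{lem:prod} requires. Each product takes $O(r\ell)$ rounds, and $\sqrt B\le\zeta\sqrt T+1$. The rehearsal therefore lasts
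\[
O\big(r\ell^{11/2}\zeta^{-7}(\zeta\sqrt T+1)\big)\le\zeta T+O(r^2\zeta^{-13}\ell^{11})
\]
rounds, by the inequality of arithmetic and geometric means.

\emph{Step 5: the campaign.} Let $y$ be the output of Lemma~\ref{lem:solve}. During block $j$, apply $u_i=(1-\ee^{-y_{j,i}})/\hat h_i$. This obeys the cap and costs at most $(1+\zeta)\kappa C\,c^\top y$. Each pull is within $\tau$ of its planned value, which changes the final error by at most $T'\tau$. The campaign starts from an error in $[0,1]^n$. By monotonicity, its final error is at most $\sqrt{F(y)}+T'\tau\le(1+O(\zeta))\epsilon$.
\end{proof}

\begin{remark}[Pulls up to one]
Suppose accuracy $\epsilon\le1/2$ is feasible when pulls up to $1$ are allowed, and let $\zeta\le1/2$. The map $s\mapsto\prod_t(1-sp_t)$ is convex on $[0,1]$. By \eqref{eq:walk}, scaling the schedule by $\rho=1-\zeta\epsilon$ adds at most $\zeta\epsilon$ to each agent's error. So Theorem~\ref{thm:near} applies with accuracy $(1+\zeta)\epsilon$, but with the larger budget factor $\kappa=O(\log(1/(\zeta\epsilon)))$.
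\end{remark}

\section{LOWER BOUND FOR DIRECTED NETWORKS}
In an undirected network, whom an agent listens to determines who listens to that agent. In a directed network it does not, and the agents worth treating can look exactly like the others.

\begin{theorem}[Nearly linear horizons do not suffice]\label{thm:dir}
Fix $\rho\in(0,1)$ and an integer $A\ge1$. There are an $\epsilon>0$, which can be taken arbitrarily small, and a constant $c$ such that the following holds. For every $T\ge c$ there are $n\le cT\log T$, a vector $\pi$ with $\pi_{\min}\ge1/(2n)$, a matrix $\Lambda$ and a budget $1\le C\le cn$ with this property.

Let $H=I$ and $e(0)=\one$. Take any randomized planner that knows these data, runs for $AT$ rounds and spends at most $AC$. Then there is a strongly connected directed network, with centrality $\pi$ and $r=1$, on which $\OPT(T,C)\le\epsilon$ and
\[
\Pr\big[\,\|e(AT)\|_\pi\ge\epsilon^{1/A}\big]\ge0.9 .
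\]
\end{theorem}
\begin{proof}
Let $K=\lceil1536\kappa A^2\rceil$, take any integer $m\ge14A^2\log(4K)$, and put $\epsilon=\ee^{-m}$. For $T\ge24m/\rho$, put
\[
\nu=6m/T,\quad G=\lceil c'T\log T\rceil,\quad N=KG,
\]
and $C=48m^2G$. The constant $c'$ is chosen below.

\emph{Step 1: the networks.} The agents $(j,k)$, with $0\le j\le N$ and $1\le k\le m$, form $N+1$ chains. For $a\in[0,1]^N$ with $\sum_la_l=G$, define a stochastic matrix $W_a$ as follows.
\begin{itemize}
\item For $k<m$, agent $(j,k)$ puts weight $1$ on $(j,k+1)$.
\item For $j\ge1$, agent $(j,m)$ puts weight $a_l/N$ on $(l,1)$ for each $l\ge1$, and weight $1-G/N$ on $(0,1)$.
\item Agent $(0,m)$ puts weight $(1-a_l)/(N-G)$ on $(l,1)$ for each $l\ge1$.
\end{itemize}
Take $L=I-W_a$ and $\lambda_i=\nu/(1+\nu)$, so that $\cL=\nu(I-W_a)$. The network is strongly connected. For every $a$, the centrality is proportional to $N-G$ on chain $0$ and to $1$ elsewhere. In particular, $\pi_{\min}\ge1/(2Nm)$.

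We draw $a$ at random. Let $S$ be a uniformly random $G$-element subset of $\{1,\dots,N\}$. Let $\Gamma$ be an independent standard Gaussian vector in $\one^\perp\subset\mathbb R^N$. With $\xi=2^{-m-2}/K$ and $\sigma=\xi/N$, set
\[
a=(1-K\xi)\one_S+\xi\one+\sigma\Gamma .
\]
Then $\sum_la_l=G$. Call the draw \emph{good} if $\|\sigma\Gamma\|_\infty\le\xi$. By Chebyshev's inequality and a union bound, this fails with probability at most $1/N\le0.05$. For a good draw, $a_l\in[1/2,1]$ on $S$ and $a_l\in[0,2\xi]$ off $S$.

\emph{Step 2: an informed planner succeeds.} Fix a good draw. In every round, apply the pull $4\nu\le\rho$ to all agents of chain $0$ and of the chains in $S$. This costs $24m^2(G+1)\le C$. Define
\[
b_{(j,k)}=\begin{cases}2^{k-1},&j=0,\\ 1,&j\in S,\\ 2^{m+2-k},&\text{otherwise.}\end{cases}
\]
For $j\ge1$ we have $(W_ab)_{(j,m)}\le1+2\xi\,2^{m+1}\le2$. Also $(W_ab)_{(0,m)}\le2^{m+1}$. So $W_ab\le b/2$ at untreated agents and $W_ab\le4b$ at treated agents.

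Since $1-3\nu\ge(1+\nu/2)(1-4\nu)$, it follows that
\[
(I+\cL)b\ge(1+\nu/2)(I-U)b .
\]
Multiplying by $V$ gives $V(I-U)b\le b/(1+\nu/2)$. As $\one\le b\le2^{m+1}\one$,
\[
\OPT(T,C)\le2^{m+1}(1+\nu/2)^{-T}\le\ee^{m}\ee^{-\nu T/3}=\epsilon .
\]

\emph{Step 3: success requires finding $S$.} Call a chain $j\ge1$ \emph{heavy} if the online planner spends more than $m^2/(2\kappa A)$ on it in total. There are at most $96\kappa A^2G\le N/16$ heavy chains. Let $\mathcal H$ be the event that at least half of the chains in $S$ are heavy.

Suppose the draw is good and $\mathcal H$ fails. Let $\mathcal J$ be the set of chains in $S$ that are not heavy, so $|\mathcal J|\ge G/2$. Let $\mu$ be uniform on their agents. Then $\mu\le4K\pi$ and $\kappa\sum_t\mu^\top p(t)\le m/(2A)$. For any positive vector $b$ and any $j\in\mathcal J$,
\[
(W_ab)_{(j,m)}\ge\frac1{2N}\sum_{l\in\mathcal J}b_{(l,1)}\ge\frac1{4K}\prod_{l\in\mathcal J}b_{(l,1)}^{1/|\mathcal J|}.
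\]
Telescoping along each chain gives
\[
\sum_i\mu_i\log\frac{(W_ab)_i}{b_i}\ge-\frac{\log(4K)}m .
\]
Since $1-s\le-\log s$, Lemma~\ref{lem:lower} applies to the realized inputs with $R=\nu\log(4K)/m$. It gives
\[
\log\frac1{\|e(AT)\|_\pi}\le\Big(\frac12+6A\Big)\log(4K)+\frac m{2A}\le\frac mA .
\]

\emph{Step 4: finding $S$ is unlikely.} We show that each round reveals a single linear measurement of $a$. We then use Gaussian noise to limit what such measurements reveal, as in lower bounds for sparse recovery \cite{pw}.

Let $a^0=\one/K$. Write $V_a$ for the matrix $V$ of the network $a$, and $V_0$ for that of $a^0$. We have $W_a-W_{a^0}=y\tilde a^\top$. Here $\tilde a$ equals $a_l-1/K$ at $(l,1)$ for $l\ge1$, and is zero elsewhere. The vector $y$ equals $1/N$ at $(j,m)$ for $j\ge1$, equals $-1/(N-G)$ at $(0,m)$, and is zero elsewhere. The vector $V_0y$ is invariant under permutations of the chains $1,\dots,N$, so $\tilde a^\top V_0y=0$. The Sherman--Morrison formula gives
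\[
V_az=V_0z+\nu\,(\tilde a^\top V_0z)\,V_0y .
\]

Thus the observation in round $t$ is determined by the past and one \emph{answer} $v_t^\top(a-a^0)$, where $v_t\in\one^\perp$ is known before the round. We use this formula to define the observations for all draws and for arbitrary real answers. The planner stops spending if its rule becomes undefined or would violate a constraint. By Gram--Schmidt we may take the $v_t$ orthonormal, granting a fresh measurement whenever a new one is redundant. This is possible because $AT<N$ for large $c'$.

Condition on $S$, on the planner's random choices and on the earlier answers. The next answer is then normal, with variance $\sigma^2$ and some mean $s_0$ satisfying $s_0^2\le N$. The Cauchy--Schwarz inequality gives, for all real $s$,
\[
\frac{s^2}{\sigma^2+N}\le\frac{(s-s_0)^2}{\sigma^2}+\frac{s_0^2}N .
\]
So the density of the answer is at most $\sqrt{\ee(1+N/\sigma^2)}$ times that of a centered normal variable of variance $\sigma^2+N$.

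Suppose the answers were instead independent variables with this last law. The heavy chains would then be independent of $S$. A union bound over the $\lceil G/2\rceil$-element subsets of $S$ would give $\mathcal H$ probability at most $2^G16^{-G/2}=2^{-G}$. In the true experiment, therefore,
\[
\Pr[\mathcal H]\le\big(\ee(1+N^3/\xi^2)\big)^{AT/2}\,2^{-G}.
\]
Since $\log N=O(\log(Kc'T))$, this is at most $0.05$ when $c'$ is large in terms of $A$, $K$ and $m$.

So with probability at least $0.9$, the draw is good and the planner's error is at least $\epsilon^{1/A}$. Averaging over the draw yields a good network on which this happens with probability at least $0.9$. Finally, $n=(N+1)m=O(T\log T)$.
\end{proof}

In this theorem $\epsilon$ is fixed, $C/n$ is bounded away from zero, and $\ell=O(\log T)$. So it rules out directed versions of both Theorem~\ref{thm:main} and Theorem~\ref{thm:near}.

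\section{CONCLUSIONS}
On an undirected network with known centralities, a planner does not have to identify the links in order to compete with the optimal budgeted schedule. With exact observations, capped pulls and no agent starting at the target, one probe and a sorting rule secure a constant fraction of the optimal log-error. The required horizon does not grow with the population when per-agent parameters are fixed. On directed networks, no such guarantee is possible even at horizons of order $n/\log n$.

Several limitations remain. The binomial weights in \eqref{eq:hhat} amplify measurement noise, and we prove nothing for noisy observations. The powers of $\ell$ and $1/\zeta$ in Theorem~\ref{thm:near} are too large for practical use. Our benchmark is the best guarantee over initial opinions, and a particular initial profile may be easier. We also do not know whether the factors $1-1/\ee$ and $\kappa$ can be improved without lengthening the horizon.

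\begin{thebibliography}{99}
\bibitem{paul} S. Paul, L. Cruz Juarez, J. V. Deshmukh, and K. Savla, ``On online control of opinion dynamics,'' arXiv:2603.17155, 2026.
\bibitem{fj} N. E. Friedkin and E. C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol. 15, 1990.
\bibitem{morarescu} I. C. Mor\u{a}rescu, V. S. Varma, L. Bu\c{s}oniu, and S. Lasaulce, ``Space-time budget allocation policy design for viral marketing,'' arXiv:2011.08639, 2020.
\bibitem{eshghi} S. Eshghi et al., ``Spread, then target, and advertise in waves: Optimal budget allocation across advertising channels,'' arXiv:1702.03432, 2017.
\bibitem{gentil} G. Gentil and A. Bhaya, ``Sparse one-step-ahead optimal control of time-varying affine opinion networks: Tracking and competitive games,'' arXiv:2609.20450, 2026.
\bibitem{grunter} P. Gr\"unter, K. H. Johansson, and A. Fontan, ``On personal recommendations in social networks,'' arXiv:2609.17011, 2026.
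\bibitem{baggio} G. Baggio, D. S. Bassett, and F. Pasqualetti, ``Data-driven control of complex networks,'' arXiv:2003.12189, 2020.
\bibitem{taghavian} H. Taghavian, F. D\"orfler, and M. Johansson, ``Optimal control of continuous-time symmetric systems with unknown dynamics and noisy measurements,'' arXiv:2403.13605, 2024.
\bibitem{boulle} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend, ``Operator learning without the adjoint,'' arXiv:2401.17739, 2024.
\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{dv} M. D. Donsker and S. R. S. Varadhan, ``On a variational formula for the principal eigenvalue for operators with maximum principle,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 72, 1975.
\bibitem{gmt} S. Goel, R. Montenegro, and P. Tetali, ``Mixing time bounds via the spectral profile,'' \emph{Electron. J. Probab.}, vol. 11, 2006.
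\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions, I,'' \emph{Math. Program.}, vol. 14, 1978.
\bibitem{ln} M. Luby and N. Nisan, ``A parallel approximation algorithm for positive linear programming,'' in \emph{Proc. STOC}, 1993.
\bibitem{ak} B. Awerbuch and R. Khandekar, ``Stateless distributed gradient descent for positive linear programs,'' in \emph{Proc. STOC}, 2008.
\bibitem{brown} S. S. Brown, ``Optimal search for a moving target in discrete time and space,'' \emph{Oper. Res.}, vol. 28, 1980.
\bibitem{sv} S. Sachdeva and N. K. Vishnoi, ``Faster algorithms via approximation theory,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, 2014.
\bibitem{pw} E. Price and D. P. Woodruff, ``Lower bounds for adaptive sparse recovery,'' in \emph{Proc. SODA}, 2013.
\end{thebibliography}
\end{document}
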